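\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\title{\LARGE \bf
Output-Feedback Safe Control of Linear Gaussian Systems\\ with Convex Constraints: A Reduction to State Feedback
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def \RR{\mathbb{R}}
\def \PP{\mathbb{P}}
\def \EE{\mathbb{E}}
\def \N{\mathcal{N}}
\def \X{\mathcal{X}}
\def \one{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

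\begin{abstract}
In this paper, we ask when a safety guarantee obtained under state feedback survives the loss of state information. For discrete-time linear Gaussian systems with convex safe sets, we show that it suffices to design for the same plant and the same safe sets, with the disturbance covariance replaced by the Kalman prediction error covariance. Any state-feedback controller for this design system, linear or not, becomes an output-feedback controller by running two copies of it and averaging their inputs. The exit probability of the true state over the whole horizon is at most three times that of the design. Expected convex input costs do not increase, and no constraint is tightened. When the input matrices are nonzero, the prediction error covariance is the least white-noise covariance for which any constant factor is possible. For barrier functions with a weak concavity property, a single copy suffices. For colored Gaussian design noise, a cost-preserving reduction with factor four exists exactly when the real system is at least as good as the design system in a class of linear-quadratic problems.
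\end{abstract}

\section{Introduction}

Most methods for safe control under random disturbances assume that the state is known. Under this assumption, the probability of leaving a safe set can be bounded by stochastic versions \cite{cosner} of control barrier functions (CBFs) \cite{ames}, minimized by dynamic programming \cite{abate}, or traded against a cost \cite{schmid}. In applications, however, these controllers must run on noisy measurements.

For additive costs in linear Gaussian systems, the separation theorem reduces output feedback to control of the Kalman estimate \cite{wonham}. Safety over a horizon is not an additive cost, and its exact information state is a conditional distribution that also records past safety \cite{ding}. For affine controllers the closed loop is Gaussian, so chance constraints can be handled through covariances \cite{ridderhof}. Safety filters, predictive controllers and learned policies are not affine.

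For such controllers, the usual remedy is constraint tightening. One keeps the estimate in a smaller set, and adds the probability that the estimation error exceeds the margin. This idea has been used with observers \cite{lesser}, stochastic CBFs \cite{clark}, sub-Gaussian martingale bounds \cite{lin} and conformal prediction \cite{jahanshahi}. Zhao, Cai and Yin \cite{zhao} used it to extend the expectation-based CBF of \cite{cosner} to Kalman filter estimates, and compared the state-feedback and output-feedback guarantees numerically. Their comparison raises a general question: \emph{how much safety is lost with the state information, and which state-feedback guarantees can be kept?}

In this paper, we answer this question for linear Gaussian systems with convex safe sets. Let $P_k$ be the Kalman prediction error covariance. We show that, up to a factor of three in exit probability, the plant under output feedback can be made as safe as the same plant under state feedback with white disturbances of covariance $P_k$. The conversion evaluates the given state-feedback controller twice per step. It uses neither the safe sets nor the argument by which that controller was certified.

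The closest results are \cite{lesser,lin,zhao}, which bound the estimate and its error separately. Tightening adds the amplitudes of these two terms, although they are independent and only their covariances add. This can lose a constant fraction of the exponent of the exit probability, as Section~\ref{sec:examples} shows. We know of no earlier reduction that loses only a constant factor for arbitrary controllers.

Several ingredients of our proofs are known. Adding noise to a Kalman filter so that its output has a prescribed law appears in \cite{freirich}, and acting on a posterior sample goes back to \cite{thompson}. Our two copies are antithetic in the sense of \cite{hammersley}. The stopping argument is the one used to compare tangent sequences \cite{hitczenko,delapena}, and Theorem~\ref{thm-lq} follows the pattern of Blackwell's comparison of experiments \cite{blackwell}.

Our contributions, for linear Gaussian systems with convex safe sets, are the following:
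\begin{itemize}
\item First, we convert any state-feedback controller designed for covariances $W_k\succeq P_k$ into an output-feedback controller with at most three times its exit probability and no larger expected convex input cost (Theorem~\ref{thm-main}).
\item Second, for every plant with nonzero input matrices, we show that $W_k\succeq P_k$ is necessary for any constant factor (Theorem~\ref{thm-iff}). We also characterize the colored Gaussian design noises that admit a cost-preserving reduction (Theorem~\ref{thm-lq}).
\item Finally, we show that weakly concave barrier functions can be enforced directly on the Kalman estimate, with the same factor of three (Theorem~\ref{thm-cbf}). When $P_k\succ0$ and the input sets are compact and convex, this covers the maximally safe controller of the design system.
\end{itemize}
We also give two partial extensions. One allows nonconvex safe sets under a matching condition. The other allows arbitrary sensors when the state-feedback guarantee holds for all martingale disturbances with given second moments.

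Section~\ref{sec:problem} states the problem and the tools we need. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} compares them with tightening and examines the constants, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:problem}

\subsection{System Model}

Over a horizon $T\geq1$, the plant is
\begin{subequations}\label{eq-sys}
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k+w_k,\label{eq-state}\\
y_k&=C_kx_k+v_k,
\end{align}
\end{subequations}
with state $x_k\in\RR^n$, input $u_k\in\RR^m$ and measurement $y_k$. We write $y_{0:k}=(y_0,\dots,y_k)$, and $\Phi$ denotes the standard normal distribution function. All given sets and maps are Borel.

\begin{assumption}\label{ass}
The vectors $x_0\sim\N(\bar x_0,P_0)$, $w_k\sim\N(0,Q_k)$ and $v_k\sim\N(0,R_k)$ are independent, and $R_k\succ0$.
\end{assumption}

No stability, controllability or detectability is assumed. An \emph{output-feedback controller} chooses $u_k$ as a function of $y_{0:k}$ and of a random seed that is independent of the plant noises.

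\begin{definition}[\textbf{Design System}]
Given $W_0,\dots,W_T\succeq0$, the design system is
\begin{equation}\label{eq-design}
z_0=\bar x_0+\omega_0,\quad z_{k+1}=A_kz_k+B_ku^\pi_k+\omega_{k+1},
\end{equation}
where the $\omega_k\sim\N(0,W_k)$ are independent. A state-feedback controller $\pi$ sets $u^\pi_k=\pi_k(z_{0:k})$.
\end{definition}

\begin{definition}[\textbf{Exit Probability}]
Given safe sets $\X_0,\dots,\X_T\subseteq\RR^n$, the exit probabilities of the plant and of the design system are
\[
P_e^x=\PP[\exists k\leq T:x_k\notin\X_k],\quad
P_e^z=\PP[\exists k\leq T:z_k\notin\X_k].
\]
\end{definition}

The problem posed in \cite{zhao} is to achieve $P_e^x\leq\epsilon$ while keeping $\sum_k\|u_k-\hat u_k\|^2$ small, where $\hat u$ is a nominal input sequence. We seek to reduce it to its state-feedback counterpart.

\begin{problem}[\textbf{Reduction to State Feedback}]\label{prob}
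Determine the covariances $W_k$ for which there is a constant $c$ with the following property. Every state-feedback controller for \eqref{eq-design} can be converted into an output-feedback controller for \eqref{eq-sys} such that, for all convex safe sets and all $\hat u$,
\[
P_e^x\leq c\,P_e^z,\qquad
\EE\sum_k\|u_k-\hat u_k\|^2\leq\EE\sum_k\|u_k^\pi-\hat u_k\|^2 .
\]
\end{problem}

\subsection{Kalman Filtering and Gaussian Inequalities}

The Kalman filter computes a prediction $\bar x_k$ and an estimate $\hat x_k$ by
\begin{align*}
\nu_k&=L_k(y_k-C_k\bar x_k),\qquad \hat x_k=\bar x_k+\nu_k,\\
\bar x_{k+1}&=A_k\hat x_k+B_ku_k,
\end{align*}
where $L_k=P_kC_k^\top(C_kP_kC_k^\top+R_k)^{-1}$ and
\[
\Pi_k=P_k-L_kC_kP_k,\qquad P_{k+1}=A_k\Pi_kA_k^\top+Q_k .
\]
Let $e_k=x_k-\hat x_k$, and let $\mathcal Y_k$ be the $\sigma$-field generated by $y_{0:k}$ and the seed. We use the following known facts.

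\begin{lemma}[\textbf{Innovations} \cite{andersonmoore}]\label{lem-kalman}
Under Assumption~\ref{ass}, $\nu_k$ and $e_k$ are linear functions of $(x_0-\bar x_0,w,v)$ that do not depend on the controller. Moreover, $\nu_k\sim\N(0,P_k-\Pi_k)$ is independent of $\mathcal Y_{k-1}$, and $e_k\sim\N(0,\Pi_k)$ is independent of $\mathcal Y_k$.
\end{lemma}

\begin{lemma}[\textbf{Log-Concavity} \cite{prekopa}]\label{lem-prekopa}
If $e$ is Gaussian and $\X$ is convex, then $c\mapsto\PP[c+e\in\X]$ is log-concave.
\end{lemma}

\begin{lemma}[\textbf{Ehrhard's Inequality} \cite{ehrhard}]\label{lem-ehrhard}
Let $\mu$ be a standard Gaussian measure, let $D_0,D_1$ be convex sets of positive measure, and let $D_t=(1-t)D_0+tD_1$ with $t\in(0,1)$. Then
\[
\Phi^{-1}(\mu(D_t))\geq(1-t)\Phi^{-1}(\mu(D_0))+t\,\Phi^{-1}(\mu(D_1)).
\]
\end{lemma}

\section{Main Results}\label{sec:main}

We first construct the reduction and show that it solves Problem~\ref{prob} exactly when $W_k\succeq P_k$. We then treat barrier functions, colored design noise, and the two extensions.

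\subsection{Twin Controller and Its Safety Guarantee}

The estimate $\hat x_k$ obeys the plant equation driven by the white noise $\nu_k$. Adding artificial noise to $\nu_k$ produces a trajectory of the design system, but this trajectory may drift away from the plant. We therefore run two trajectories with opposite artificial noises.

\begin{definition}[\textbf{Twin Controller}]\label{def-twin}
Suppose $W_k\succeq P_k$. Draw independent vectors $\eta_k\sim\N(0,W_k-P_k+\Pi_k)$. The twin controller of $\pi$ runs the Kalman filter together with
\begin{subequations}\label{eq-twin}
\begin{align}
z_0^\pm&=\bar x_0+\nu_0\pm\eta_0,\\
z_{k+1}^\pm&=A_kz_k^\pm+B_ku_k^\pm+\nu_{k+1}\pm\eta_{k+1},\\
u_k^\pm&=\pi_k(z_{0:k}^\pm),\qquad u_k=\tfrac12(u_k^++u_k^-).
\end{align}
\end{subequations}
\end{definition}

\begin{lemma}\label{lem-law}
Under Assumption~\ref{ass}, each of $(z^+,u^+)$ and $(z^-,u^-)$ has the law of $(z,u^\pi)$, and $\frac12(z_k^++z_k^-)=\hat x_k$ for all $k$.
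\end{lemma}

\begin{proof}
By Lemma~\ref{lem-kalman}, the $\nu_k$ are independent of each other and of $\eta$. Hence, for either sign, the vectors $\nu_k\pm\eta_k$ are independent with laws $\N(0,W_k)$. This proves the first claim. By \eqref{eq-twin}, the average of $z_k^+$ and $z_k^-$ starts at $\hat x_0$ and satisfies the recursion $\hat x_{k+1}=A_k\hat x_k+B_ku_k+\nu_{k+1}$.
\end{proof}

The next lemma shows that the true state is unlikely to exit at a step that both copies survive.

\begin{lemma}\label{lem-step}
Let $\X$ be convex, $c^\pm\in\RR^n$ and $c=\frac12(c^++c^-)$. Let $e,\eta\sim\N(0,\Pi)$ be independent. Then
\begin{align*}
&\PP[c^++\eta\in\X,\ c^--\eta\in\X,\ c+e\notin\X]\\
&\qquad\leq\tfrac12\PP[c^++\eta\notin\X]+\tfrac12\PP[c^--\eta\notin\X].
\end{align*}
\end{lemma}

\begin{proof}
Write the two probabilities $\PP[c^\pm\pm\eta\in\X]$ as $a^2$ and $b^2$ with $0\leq a\leq b\leq1$. Since $\eta$, $-\eta$ and $e$ have the same law, Lemma~\ref{lem-prekopa} gives $\PP[c+e\in\X]\geq ab$. By independence, the left side is at most $a^2(1-ab)$. The right side is $1-(a^2+b^2)/2$, and
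\[
1-\tfrac{a^2+b^2}{2}-a^2(1-ab)=(1-a^2)(1-ab)-\tfrac{(b-a)^2}{2}.
\]
This is nonnegative, because $1-a^2$ and $1-ab$ are both at least $1-a\geq b-a$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Consider system~\eqref{eq-sys} under Assumption~\ref{ass}, and let $W_k\succeq P_k$ for all $k\leq T$. For every state-feedback controller $\pi$, the twin controller has the following properties.
\begin{itemize}
\item[i)] For all convex safe sets $\X_0,\dots,\X_T$,
\begin{equation}\label{eq-main}
P_e^x\leq3P_e^z .
\end{equation}
\item[ii)] For every convex function $\ell\geq0$,
\[
\EE\,\ell(\hat x_{0:T},u_{0:T-1})\leq\EE\,\ell(z_{0:T},u^\pi_{0:T-1}).
\]
\item[iii)] For every $k\leq T$ and every convex function $\ell\geq0$,
\[
\EE\,\ell(x_k,u_{0:k-1})\leq\EE\,\ell(z_k,u^\pi_{0:k-1}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Realize $\eta_k$ as $\eta_k'+\eta_k''$, where $\eta_k'\sim\N(0,\Pi_k)$ and $\eta_k''\sim\N(0,W_k-P_k)$ are independent parts of the seed. Define
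\[
\mathcal H_k=\sigma(\nu_{0:k},\eta'_{0:k-1},\eta''_{0:k}),\qquad c_k^\pm=z_k^\pm\mp\eta_k' .
\]
The vectors $c_k^\pm$, $z^\pm_{0:k-1}$ and $u^\pm_{0:k-1}$ are $\mathcal H_k$-measurable. By Lemma~\ref{lem-law},
\begin{equation}\label{eq-mid}
x_k=\tfrac12(c_k^++c_k^-)+e_k .
\end{equation}
By Lemma~\ref{lem-kalman}, given $\mathcal H_k$, the vectors $e_k$ and $\eta_k'$ are independent with law $\N(0,\Pi_k)$.

i) Let $\tau^\pm$ be the first $k\leq T$ with $z_k^\pm\notin\X_k$, or $\infty$ if there is none, and let $\tau=\min\{\tau^+,\tau^-\}$. By Lemma~\ref{lem-law}, $\PP[\tau^\pm\leq T]=P_e^z$. The event $\{\tau\geq k\}$ belongs to $\mathcal H_k$. Applying Lemma~\ref{lem-step} conditionally on $\mathcal H_k$, we obtain
\begin{align*}
\PP[\tau>k,\ x_k\notin\X_k]&\leq\tfrac12\sum_\pm\PP[\tau\geq k,\ z_k^\pm\notin\X_k]\\
&\leq\tfrac12\sum_\pm\PP[\tau^\pm=k].
\end{align*}
The sum of the right side over $k\leq T$ is $P_e^z$. Moreover,
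\begin{equation}\label{eq-split}
P_e^x\leq\PP[\tau\leq T]+\sum_{k=0}^T\PP[\tau>k,\ x_k\notin\X_k].
\end{equation}
Since $\PP[\tau\leq T]\leq2P_e^z$, this gives \eqref{eq-main}.

ii) The pair $(\hat x,u)$ is the average of $(z^+,u^+)$ and $(z^-,u^-)$. The claim follows from convexity and Lemma~\ref{lem-law}.

iii) By \eqref{eq-mid}, $(x_k,u_{0:k-1})$ is the average of the two vectors $(c_k^\pm+e_k,u^\pm_{0:k-1})$. Conditioning on $\mathcal H_k$ shows that each has the law of $(z_k^\pm,u^\pm_{0:k-1})$. We conclude as in ii).
\end{proof}

\begin{remark}
A design with $P_e^z\leq\epsilon/3$ meets the chance constraint of \cite{zhao}. By ii), its expected intervention cost does not increase. This also holds for an affine nominal feedback, evaluated at $z_k$ in the design and at $\hat x_k$ in the plant. Hard convex input constraints are preserved by averaging. By iii), $\EE\|x_k\|^q\leq\EE\|z_k\|^q$ for $q\geq1$, so uniform moment bounds also transfer. No continuity of $\pi$ is needed for any of these statements.
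\end{remark}

\subsection{Minimality of the Prediction Error Covariance}

We now show that no other conversion can use a smaller covariance, even if it knows the safe sets and ignores the cost. Let $P_e^{x*}$ and $P_e^{z*}$ be the infima of the exit probabilities over output-feedback and state-feedback controllers, respectively.

\begin{theorem}\label{thm-iff}
Consider system~\eqref{eq-sys} under Assumption~\ref{ass}, with unconstrained inputs and $B_k\neq0$ for all $k<T$. The following are equivalent:
\begin{itemize}
\item[i)] $W_k\succeq P_k$ for all $k\leq T$;
\item[ii)] $P_e^{x*}\leq3P_e^{z*}$ for all convex safe sets;
\item[iii)] for some $c<\infty$, $P_e^{x*}\leq cP_e^{z*}$ for all convex safe sets.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm-main} gives i)$\Rightarrow$ii), and ii)$\Rightarrow$iii) is immediate. Suppose that i) fails at time $k$. Then some $a\in\RR^n$ satisfies
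\[
s_W:=(a^\top W_ka)^{1/2}<(a^\top P_ka)^{1/2}=:s_P .
\]
Such vectors form an open set, so if $k\geq1$ we may assume $a^\top B_{k-1}\neq0$. For $b>0$, take
\[
\X_k=\{x:|a^\top(x-\bar x_0)|\leq b\},\qquad\X_j=\RR^n\ \ (j\neq k).
\]
State feedback can achieve $a^\top(z_k-\bar x_0)=a^\top\omega_k$. Thus $P_e^{z*}\leq2\Phi(-b/s_W)$, read as $0$ if $s_W=0$.

Under any output feedback, $x_k-\bar x_k\sim\N(0,P_k)$ is independent of $\bar x_k$ by Lemma~\ref{lem-kalman}. Among intervals of a given length, the one centered at the mean has the largest Gaussian measure. Hence $P_e^{x*}\geq2\Phi(-b/s_P)>0$. As $b\to\infty$, the ratio $P_e^{z*}/P_e^{x*}$ tends to zero, so iii) fails.
\end{proof}

For these plants, Theorems~\ref{thm-main} and~\ref{thm-iff} solve Problem~\ref{prob}. In this precise sense, losing the state costs an additional disturbance covariance of $P_{k+1}-Q_k=A_k\Pi_kA_k^\top$.

\subsection{Barrier Functions without Tightening}

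For a general $\pi$, substituting $\hat x_k$ for the state can fail completely; see Section~\ref{sec:examples}. We next identify barrier functions for which substitution is valid.

\begin{definition}[\textbf{Weak Concavity}]
A function $V:\RR^n\to[0,1]$ is weakly concave if, for all $a,e\in\RR^n$,
\[
V(a+e)+V(a-e)\leq\max\{2V(a),1\}.
\]
\end{definition}

Given $V_0,\dots,V_T:\RR^n\to[0,1]$, let
\[
G_k(a)=\EE\big[(\one_{\X_k}V_k)(a+\omega_k)\big],\qquad\omega_k\sim\N(0,P_k).
\]
For the design system with $W_k=P_k$, the expectation-based barrier condition $G_{k+1}(A_kz_k+B_ku^\pi_k)\geq V_k(z_k)$ gives $P_e^z\leq1-G_0(\bar x_0)$ by backward induction. We impose the same condition on the estimate.

\begin{theorem}\label{thm-cbf}
Consider system~\eqref{eq-sys} under Assumption~\ref{ass}, and let $V_0,\dots,V_T$ be weakly concave. If an output-feedback controller satisfies
\begin{equation}\label{eq-cbf}
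G_{k+1}(A_k\hat x_k+B_ku_k)\geq V_k(\hat x_k),\qquad k<T,
\end{equation}
almost surely, then $P_e^x\leq3(1-G_0(\bar x_0))$.
\end{theorem}

\begin{proof}
Write $F_k=\one_{\X_k}V_k$ and $t_+=\max\{t,0\}$. Define
\begin{align*}
r_k&=\PP[x_k\notin\X_k\mid\mathcal Y_k],\qquad g_k=1-V_k(\hat x_k),\\
f_k&=1-\EE[F_k(x_k)\mid\mathcal Y_k].
\end{align*}
By Lemma~\ref{lem-kalman} and \eqref{eq-cbf}, $\EE[f_{k+1}\mid\mathcal Y_k]\leq g_k$. For every $e$,
\begin{align*}
&F_k(\hat x_k+e)+F_k(\hat x_k-e)-1\\
&\quad\leq\big(\one_{\X_k}(\hat x_k+e)+\one_{\X_k}(\hat x_k-e)-1\big)(1-2g_k)_+ .
\end{align*}
Indeed, if both points are safe, this is weak concavity. If exactly one is safe, the left side is at most $0$. If neither is safe, it equals $-1$. Averaging over $e\sim\N(0,\Pi_k)$ gives
\[
1-2f_k\leq(1-2r_k)(1-2g_k)_+ .
\]
If $f_k<1/3$, this forces $1-2g_k>1/3$, and therefore
\[
f_k\geq g_k+r_k(1-2g_k)\geq g_k+r_k/3 .
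\]
Thus $\min\{1,r_k+3g_k\}\leq3f_k$ in all cases.

Let $\rho_k=\PP[\exists j\in\{k,\dots,T\}:x_j\notin\X_j\mid\mathcal Y_k]$. We have $\rho_T=r_T\leq f_T$. If $\rho_{k+1}\leq3f_{k+1}$, then
\begin{align*}
\rho_k&\leq\min\{1,r_k+\EE[\rho_{k+1}\mid\mathcal Y_k]\}\\
&\leq\min\{1,r_k+3g_k\}\leq3f_k .
\end{align*}
By induction, $P_e^x=\EE\rho_0\leq3\EE f_0=3(1-G_0(\bar x_0))$.
\end{proof}

The first consequence is a Jensen-based filter as in \cite{cosner,zhao}. For concave barriers, it needs neither the error radius nor the additive error probability of \cite{zhao}.

\begin{corollary}
Under Assumption~\ref{ass}, let $\X_k=\{h\geq0\}$, where $h$ is concave and twice continuously differentiable, $h\leq M$ with $M>0$, and $\|\nabla^2h\|_2\leq\lambda$. Let $\alpha\in(0,1]$. Suppose that
\[
h(A_k\hat x_k+B_ku_k)-\tfrac\lambda2\tr P_{k+1}\geq\alpha h(\hat x_k)
\]
whenever $h(\hat x_k)>0$. Then
\[
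P_e^x\leq3\Big(1-\frac{\alpha^T}{M}\big(h(\bar x_0)-\tfrac\lambda2\tr P_0\big)\Big).
\]
\end{corollary}

\begin{proof}
Take $V_k=\alpha^{T-k}h_+/M$. If both $V_k(a\pm e)$ are positive, their sum is at most $2V_k(a)$ by concavity. Otherwise it is at most $1$. Hence $V_k$ is weakly concave. Taylor's theorem gives $G_k(a)\geq\alpha^{T-k}(h(a)-\frac\lambda2\tr P_k)/M$. This verifies \eqref{eq-cbf} and bounds $G_0(\bar x_0)$.
\end{proof}

The second consequence is a certainty equivalence principle for the maximally safe controller.

\begin{corollary}
Under Assumption~\ref{ass}, suppose that $W_k=P_k\succ0$, that the safe sets are convex, and that inputs are restricted to nonempty compact convex sets $\mathcal U_k$. Let $\pi^*$ be a maximally safe Markov controller for the design system, obtained by dynamic programming, and let $p^*$ be its exit probability. Then $u_k=\pi_k^*(\hat x_k)$ achieves $P_e^x\leq3p^*$.
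\end{corollary}

\begin{proof}
The dynamic programming recursion \cite{abate} is $V_T=1$ and
\[
V_k(z)=\max_{u\in\mathcal U_k}G_{k+1}(A_kz+B_ku),
\]
with $p^*=1-G_0(\bar x_0)$. Since $P_k\succ0$, each $G_k$ is continuous and a Borel maximizer $\pi_k^*$ exists. It satisfies \eqref{eq-cbf} with equality, so it remains to prove weak concavity.

Let $D(V)=\{(z,s):\Phi(s)<V(z)\}$. The set $D(V_T)$ is convex. Suppose that $D(V_k)$ is convex. Then so is $D=D(V_k)\cap(\X_k\times\RR)$. Now $G_k(a)$ is the standard Gaussian measure of the convex set
\[
D^a=\{(\zeta,s):(a+P_k^{1/2}\zeta,s)\in D\},
\]
and $(1-t)D^a+tD^{a'}\subseteq D^{(1-t)a+ta'}$. By Lemma~\ref{lem-ehrhard}, $D(G_k)$ is convex. The set $D(V_{k-1})$ is a projection of
\[
\{(z,u,s):u\in\mathcal U_{k-1},\ (A_{k-1}z+B_{k-1}u,s)\in D(G_k)\},
\]
so it is convex as well.

Finally, suppose $V_k(a+e)+V_k(a-e)>1$. Choose $s^\pm$ with $\Phi(s^\pm)<V_k(a\pm e)$ and $\Phi(s^+)+\Phi(s^-)>1$. Then $s=(s^++s^-)/2>0$, so $\Phi(s+t)+\Phi(s-t)$ is nonincreasing in $t\geq0$. Together with the convexity of $D(V_k)$, this gives
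\[
\Phi(s^+)+\Phi(s^-)\leq2\Phi(s)<2V_k(a).
\]
Letting $\Phi(s^\pm)$ increase to $V_k(a\pm e)$ proves weak concavity.
\end{proof}

\subsection{Colored Design Noise}

White noise of covariance $P_k$ can be a pessimistic model when the estimation error varies slowly and the inputs are bounded. We therefore determine which other Gaussian models can be used for design.

Let $\theta_{0:T}$ be any zero-mean Gaussian sequence, and let $\omega_k$ in \eqref{eq-design} be a linear function of $\theta_{0:k}$. A \emph{full-information controller} sets $u_k^\pi=\pi_k(\theta_{0:k})$; this includes state feedback. Denote by $x_k^\circ$, $y_k^\circ$ and $z_k^\circ$ the responses with zero input and $\bar x_0=0$. By linearity,
\[
x_k=x_k^\circ+\Lambda_k(u_{0:k-1}),\qquad z_k=z_k^\circ+\Lambda_k(u^\pi_{0:k-1})
\]
for the same affine map $\Lambda_k$. In particular, an output-feedback controller can compute $y^\circ_k=y_k-C_k\Lambda_k(u_{0:k-1})$.

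\begin{theorem}\label{thm-lq}
Under Assumption~\ref{ass}, fix $A_k,C_k,Q_k,R_k,P_0$ and the model $(\theta,\omega)$. The following are equivalent, where i) and iii) range over all $\bar x_0$, input dimensions and matrices $B_k$.
\begin{itemize}
\item[i)] For all positive semidefinite quadratic forms $q_k$, the infimum of $\EE\sum_kq_k(x_k,u_{0:k-1})$ under output feedback is at most that of $\EE\sum_kq_k(z_k,u^\pi_{0:k-1})$ under full information.
\item[ii)] There are linear functions $\hat\theta_k$ of $y^\circ_{0:k}$, $k<T$, such that
\begin{equation}\label{eq-lmi}
\cov(x_k^\circ,\hat\theta_{0:k-1})\preceq\cov(z_k^\circ,\theta_{0:k-1}),\quad k\leq T,
\end{equation}
where $\cov$ is the covariance of the stacked vector.
\item[iii)] For every full-information controller, there is an output-feedback controller that satisfies $P_e^x\leq4P_e^z$ for all convex safe sets and has property iii) of Theorem~\ref{thm-main}.
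\end{itemize}
\end{theorem}

\begin{proof}
The implication iii)$\Rightarrow$i) follows by taking $\ell=q_k$.

i)$\Rightarrow$ii). Let $\mathcal M$ be the set of tuples $(M_0,\dots,M_T)$ of symmetric matrices such that, for some causal linear $\hat\theta$, $M_k\succeq\cov(x_k^\circ,\hat\theta_{0:k-1})$ for all $k$. It is convex, because the covariance of a convex combination of vectors is dominated by the same combination of their covariances. It is closed, because $\hat\theta$ lies in a finite-dimensional subspace of $L^2$ and $M_T$ bounds its norm.

Let $N_k$ be the right side of \eqref{eq-lmi}. If ii) fails, then $(N_k)\notin\mathcal M$, so there are symmetric matrices $S_k$ with
\begin{equation}\label{eq-sep}
\sum_k\tr(S_kN_k)<\inf_{M\in\mathcal M}\sum_k\tr(S_kM_k).
\end{equation}
Each $S_k\succeq0$, since $\mathcal M$ is closed under adding positive semidefinite matrices. Adding a small multiple of $I$, we may assume $S_T\succ0$. Take $B_k=0$, $\bar x_0=0$, and the forms $q_k$ with matrices $S_k$. The controller $u_k^\pi=\theta_k$ attains the left side of \eqref{eq-sep}.

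An output-feedback controller of finite cost has square-integrable inputs. Let $\hat\theta_j$ be the $L^2$ projection of $u_j$ on the span of $y_{0:j}^\circ$. Any linear function of the plant noises is an element of this span plus a zero-mean term independent of $y^\circ_{0:j}$ and the seed. It is therefore orthogonal to $u_j-\hat\theta_j$. It follows that the second-moment matrix of $(x_k^\circ,u_{0:k-1})$ dominates $\cov(x_k^\circ,\hat\theta_{0:k-1})$. The cost is thus at least the right side of \eqref{eq-sep}, and i) fails.

ii)$\Rightarrow$iii). Let $\Delta_k\succeq0$ be the right side of \eqref{eq-lmi} minus the left side. The controller draws
\[
\eta_{0:T-1}\sim\N\big(0,\cov(\theta_{0:T-1})-\cov(\hat\theta_{0:T-1})\big),
\]
sets $\theta^\pm=\hat\theta\pm\eta$ and $u_k^\pm=\pi_k(\theta^\pm_{0:k})$, and applies $u_k=\frac12(u_k^++u_k^-)$.

The covariance of $\eta_{0:k-1}$ is the lower right block of $\Delta_k$. Hence, for the analysis, we can choose vectors $d_k$ such that $(d_k,\eta_{0:k-1})\sim\N(0,\Delta_k)$ and $(d,\eta)$ is independent of the plant noises. Put
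\[
x_k^\pm=x_k^\circ\pm d_k+\Lambda_k(u^\pm_{0:k-1}).
\]
Then $x_k=\frac12(x_k^++x_k^-)$. The zero-mean Gaussian vectors $(x_k^\circ\pm d_k,\theta^\pm_{0:k-1})$ and $(z_k^\circ,\theta_{0:k-1})$ have the same covariance. Therefore
\begin{equation}\label{eq-tangent}
(x_k^\pm,\theta^\pm_{0:k-1})\ \text{has the law of}\ (z_k,\theta_{0:k-1}).
\end{equation}
The cost inequality follows by convexity.

The event $E_k=\{z_j\in\X_j\ \text{for all}\ j<k\}$ is determined by $\theta_{0:k-1}$. Let $E_k^\pm$ be the corresponding event for $\theta^\pm$. Since $E_T^\pm\subseteq E_k^\pm$, \eqref{eq-tangent} gives
\begin{align*}
\PP[\exists k:x_k^\pm\notin\X_k]&\leq1-\PP[E_T]+\sum_{k=0}^T\PP[E_k,\ z_k\notin\X_k]\\
&\leq2P_e^z .
\end{align*}
By convexity, $x_k\notin\X_k$ implies $x_k^+\notin\X_k$ or $x_k^-\notin\X_k$. Hence $P_e^x\leq4P_e^z$.
\end{proof}

\begin{remark}
A comparison of quadratic costs thus implies a comparison of exit probabilities for all nonlinear controllers. By a Schur complement, \eqref{eq-lmi} is a linear matrix inequality in the coefficients of $\hat\theta$.

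One admissible model is $\theta_k=(y_k^\circ,e_k')$ and $z_k^\circ=x_k^\circ-e_k+e_k'$, where the $e_k'\sim\N(0,\Pi_k)$ are drawn independently. Here \eqref{eq-lmi} holds with $\hat\theta_k=(y_k^\circ,0)$, and the artificial noise does not accumulate. In this model, any deterministic output-feedback controller can be imitated so that each $z_k$ has the law of $x_k$. Its optimal exit probability therefore lies between $P_e^{x*}/4$ and $(T+1)P_e^{x*}$.
\end{remark}

\subsection{Nonconvex Safe Sets and General Sensors}

The second copy serves only to cancel the artificial noise. If the actuators can apply that noise to the plant, convexity is unnecessary, at the price of an additional input term.

\begin{proposition}\label{prop-matched}
Under Assumption~\ref{ass}, let $W_k=P_k$. Suppose that inputs are unconstrained and that the range of $A_k\Pi_k$ lies in that of $B_k$. Draw independent $\eta_k\sim\N(0,\Pi_k)$ and set
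\[
z_k=\hat x_k+\eta_k,\qquad u_k=\pi_k(z_{0:k})+B_k^\dagger A_k\eta_k ,
\]
where $B_k^\dagger$ is the pseudoinverse. Then $P_e^x\leq2P_e^z$ for every $\pi$ and all safe sets, convex or not.
\end{proposition}

\begin{proof}
The range condition gives $\bar x_{k+1}=A_kz_k+B_k\pi_k(z_{0:k})$, so $z$ follows \eqref{eq-design} with $\omega_k=\nu_k+\eta_k$. Let $\tau$ be its exit time. Given $(\nu_{0:k},\eta_{0:k-1})$, the vectors $x_k$ and $z_k$ have the same law. Hence $\PP[\tau\geq k,\,x_k\notin\X_k]=\PP[\tau=k]$, and the decomposition \eqref{eq-split} completes the proof.
\end{proof}

Next we drop Assumption~\ref{ass}. We keep \eqref{eq-state} and allow any sensor $y_k=\psi_k(x_k,v_k)$. The vectors $x_0,w_k,v_k$ are independent with known laws, $x_0$ and $w_k$ are square integrable, and $\EE w_k=0$.

Let $\mathcal F_k$ be generated by $y_{0:k}$ and the controller's draws before time $k$. Let $\mathcal G_k$ also include the draws at time $k$, with $\mathcal G_{-1}$ trivial. Define
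\[
\bar x_k=\EE[x_k\mid\mathcal G_{k-1}],\quad\hat x_k=\EE[x_k\mid\mathcal F_k],\quad\nu_k=\hat x_k-\bar x_k .
\]
These are well defined, since $x_k$ is a square-integrable vector plus a known function of past inputs. The \emph{Bayesian twin controller} draws $e_k'$ from the conditional law of $e_k=x_k-\hat x_k$ given $\mathcal F_k$. It multiplies $e_k'$ by an independent uniform sign to obtain $\eta_k$, and runs \eqref{eq-twin}.

\begin{proposition}\label{prop-general}
In this setting, suppose that the safe sets are convex and that, under the Bayesian twin controller,
\begin{equation}\label{eq-mse}
\EE[(x_k-\bar x_k)(x_k-\bar x_k)^\top]\preceq W_k,\qquad k\leq T .
\end{equation}
If $\pi$ has exit probability at most $p$ in \eqref{eq-design} for every martingale difference sequence $\omega$ with $\EE[\omega_k\omega_k^\top]\preceq W_k$, then $P_e^x\leq6p$.
\end{proposition}

\begin{proof}
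The draws at time $k$ are independent of $x_k$ given $\mathcal F_k$. Thus $\bar x_{k+1}=A_k\hat x_k+B_ku_k$, and $\hat x_k$ is again the average of $z_k^+$ and $z_k^-$. Given $\mathcal F_k$, the vectors $\eta_k$ and $e_k$ have zero mean and equal second moments. Hence $\nu_k\pm\eta_k$ is a martingale difference for $(\mathcal G_k)$ with the same second moment as $\nu_k+e_k=x_k-\bar x_k$. The exit times of the copies therefore satisfy $\PP[\tau^\pm\leq T]\leq p$.

Let $c_k^\pm=z_k^\pm\mp\eta_k$, which is $\mathcal F_k$-measurable. If $x_k\notin\X_k$, then one of the points $c_k^\pm+e_k$ lies outside $\X_k$. With probability $1/2$, the random sign makes $\pm\eta_k$ equal to $e_k'$, so
\[
\PP[c_k^\pm+e_k\notin\X_k\mid\mathcal F_k]\leq2\PP[z_k^\pm\notin\X_k\mid\mathcal F_k].
\]
With $\tau=\min\{\tau^+,\tau^-\}$, this gives $\PP[\tau>k,\,x_k\notin\X_k]\leq2\sum_\pm\PP[\tau^\pm=k]$. By \eqref{eq-split}, $P_e^x\leq2p+4p$.
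\end{proof}

For a linear sensor and zero-mean noises with the covariances of Assumption~\ref{ass}, \eqref{eq-mse} holds with $W_k=P_k$, because the conditional mean is at least as accurate as the Kalman predictor. The controller does require the exact posterior.

\section{Examples}\label{sec:examples}

All examples below are evaluated in closed form, and all have $\bar x_0=0$. The first compares our bound with tightening. The others test the constants and hypotheses of Theorem~\ref{thm-main}.

\subsection{Comparison with Constraint Tightening}

Let $A_k=B_k=C_k=Q_k=I$ and $R_k=P_0=2I$, so that $P_k=2I$ and $\Pi_k=I$. The safe set is the centered ball of radius $b$. Write $\chi$ for the norm of a standard Gaussian vector in $\RR^n$.

A tightening argument with margin $\gamma$ adds the probability that the estimate leaves the ball of radius $b-\gamma$ to the probability that the error exceeds $\gamma$. At time $T$, the estimate contains a fresh $\N(0,I)$ term and the error has covariance at least $I$. This is true for $\hat x_T$ under any controller, and for $\bar x_T$ when inputs are computed from predictions as in \cite{zhao}. By Anderson's inequality \cite{anderson}, shifting a centered Gaussian vector cannot increase the probability of a centered ball. Every such bound is therefore at least
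\[
\PP[\chi>b-\gamma]+\PP[\chi>\gamma]\geq\PP[\chi>b/2].
\]

In contrast, Theorem~\ref{thm-main} with $\pi_k=-z_k$ gives
\[
P_e^x\leq3(T+1)\,\PP[\chi>b/\sqrt2].
\]
Every output-feedback controller has $P_e^x\geq\PP[\chi>b/\sqrt2]$, again by Anderson's inequality. As $b\to\infty$, our bound thus has the optimal exponent $b^2/4$, while tightening certifies at most $b^2/8$.

For $n=1$, $b=10$ and $T=100$, our bound is below $4.7\times10^{-10}$ and the tightening bounds exceed $5.7\times10^{-7}$. For $b^2=3n$ and $n\to\infty$, our bound tends to zero and the tightening bounds become vacuous. We chose a linear controller only to obtain explicit numbers.

\subsection{Sharpness of the Safety Guarantee}

\textbf{The factor three is tight for the twin controller.} Let $n=T=1$, $P_0=B_0=1$, $A_0=C_0=Q_0=0$ and $W_k=P_k$. Take $\X_0=(-\infty,b]$ with $b>0$, $\X_1=(-\infty,0]$, and $\pi_0(z)=\one_{\{z>b\}}$. Then $P_e^z=p:=\Phi(-b)$. The plant exits exactly when $x_0>b$ or $|\eta_0|>b$. Hence $P_e^x=3p-2p^2$, and the ratio tends to $3$ as $b\to\infty$.

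\textbf{Direct substitution can fail.} In the same system, take $\X_0=\RR$ and $\pi_0(z)=\one_{\{|z|<\delta\}}$. Then $P_e^z\to0$ as $\delta\to0$. Since $\hat x_0=0$, the input $\pi_0(\hat x_0)$ gives $P_e^x=1$.

\textbf{No reduction has a universal factor below two.} Let $n=1$, $A_k=P_0=1$ and $B_k=C_k=Q_k=0$, with $W_k=P_k=1$. Then $x_T\sim\N(0,1)$ and $z_T\sim\N(0,T+1)$ under every controller. Constrain only the last state, with $\X_T=[T^{1/4},\infty)$. As $T\to\infty$, $P_e^x\to1$ and $P_e^z\to1/2$.

\textbf{Convexity cannot simply be dropped.} In the last system, take $\X_T=\{|x|\geq T^{1/4}\}$. Then $P_e^x\to1$ and $P_e^z\to0$. Nonconvex sets therefore need a further hypothesis, such as that of Proposition~\ref{prop-matched}.

\section{Conclusion}\label{sec:conclusion}

In this paper, we reduced output-feedback safe control of linear Gaussian systems with convex safe sets to state-feedback design. Replacing the disturbance covariance by the Kalman prediction error covariance and averaging two copies of the controller preserves the exit probability up to a factor of three, without increasing expected convex input costs. For plants with nonzero input matrices, this is the least white-noise covariance that allows a constant factor. The reduction transfers the guarantee of a given design, and we do not claim that the resulting controller is optimal among all output-feedback controllers. The best universal factor lies between two and three and remains undetermined. Nonconvex safe sets for underactuated plants and nonlinear dynamics are also left open.

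\end{document}
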